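# Online Facility Leasing: The Deterministic Competitive Ratio Is a Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

In online Facility Leasing, $n$ clients arrive over time in a metric space. Each must be connected at once to an uncapacitated facility, rented under one of $K$ lease types. The problem contains both Parking Permit and online Facility Location. For deterministic algorithms, the known lower bound is the sum of the bounds for these two problems, whereas the known upper bound, $O(K\log n)$, is a product. We close this gap by proving that the optimal deterministic competitive ratio is
$$\Theta\left(\min\{K,\log n\}+\frac{\log n}{\log\log n}\right).$$
Our algorithm runs in polynomial time, does not need to know $n$, and allows arbitrary positive prices that depend on the site and the lease type. In particular, it is $O(\log n)$-competitive for any number of lease types.

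**Keywords:** Leasing, Facility Location, Parking Permit, Online Algorithms, Competitive Analysis

## 1 Introduction

A provider who rents servers or warehouses has to decide where to rent and for how long, before seeing the demand. Each decision is well understood on its own. The choice of place is online Facility Location [10], whose competitive ratio for $n$ clients is $\Theta(\log n/\log\log n)$ [6]. The choice of duration is Meyerson's Parking Permit problem [11]. Its deterministic ratio for $K$ permit types is $\Theta(K)$, and was recently shown to be exactly $K$ [3].

Facility Leasing, introduced by Anthony and Gupta [2], asks for both decisions together. Nagarajan and Williamson [12] gave a deterministic $O(K\log n)$-competitive algorithm, building on a primal-dual algorithm of Fotakis [5]. Koutris [9] obtained a randomized ratio of $O(K\log n/\log\log n)$ for prices that do not depend on the site. When the clients of a day arrive together, one can also achieve $O(l_{\max}\log l_{\max})$, where $l_{\max}$ is the longest duration [8, 1]. To our knowledge, $O(K\log n)$ is still the best published deterministic bound in terms of $K$ and $n$.

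Koutris [9, Chapter 7] points out that the lower bounds for online leasing add the difficulties of time and space, while the algorithms multiply them. He asks whether the product is inherent. We answer this question for deterministic Facility Leasing.

**Theorem 1.1.** *For $K\ge1$ lease types and at most $n$ clients, $n\ge16$, the optimal deterministic competitive ratio of online metric Facility Leasing is $\Theta(\min\{K,\log n\}+\log n/\log\log n)$.*

Our contribution is the upper bound. It has the following features.

- It is attained by one polynomial-time algorithm, which does not know $n$ and assumes no relation between the prices.
- For $K=O(\log n/\log\log n)$, it matches the ratio of online Facility Location, so leases that expire cost only a constant factor.
- It never exceeds $O(\log n)$, even when different sites favor entirely different lease types.

We borrow the idea of clients bidding for facilities from [7, 5, 12], and the use of widely separated distance scales from [6]. The new ingredient is the *anchored bid*, which may be spent only on leases whose interval contains the day of an earlier purchase nearby. With such bids, the price of not knowing the right duration is paid only a constant number of times per optimal lease, instead of once per distance scale.

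Section 2 defines the model, and Section 3 describes the algorithm. Section 4 contains the analysis. Section 5 derives the matching lower bound from known constructions. We do not treat randomized algorithms or the other leasing problems of [9]. Logarithms are to base 2 unless indicated otherwise.

## 2 The Framework

### 2.1 Definition

We are given a metric $d$, a finite set of sites and $K$ lease types. On any day $t$, we may pay $f_i^k>0$ to lease site $i$ for the days $t,\dots,t+l_k-1$. Clients $j=1,\dots,n$ arrive one at a time. Client $j$ appears at a point $p_j$ on day $t_j$, where $t_1\le\dots\le t_n$. It must be connected immediately and irrevocably to a site that is leased on day $t_j$, and it pays the distance to that site. We minimize the sum of the leasing and connection costs, and denote the offline optimum by $\mathrm{OPT}$.

### 2.2 The Interval Model

In the *interval model* [11, 2], each type partitions the days into intervals. Any two intervals that intersect, of any types, are nested. A *lease* $x$ consists of a site, a type and an interval $I(x)$ of that type. We write $f(x)$ for its price, and we measure distances to $x$ from its site.

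A lease is *active* on the days of $I(x)$, and it can be bought only while it is active. A lease that has been bought is *owned*, and buying it again does nothing.

**Lemma 2.2.1.** *A $c$-competitive algorithm for the interval model yields a $3c$-competitive algorithm for the original problem.*

*Proof.* Round each $l_k$ down to a power of two, and let the intervals of type $k$ be the aligned blocks of that length. An original lease meets at most three blocks of its type, so the optimum grows by a factor of at most 3. When the algorithm buys a lease $x$, we buy the original lease with the same site and type. It lasts at least until the end of $I(x)$. □

We work in the interval model until Section 5.

## 3 A Deterministic Algorithm

Let us first explain the idea. Consider a lease $x^*$ of the optimal solution, with price $f^*$. During its interval, the algorithm should bring equally long leases closer and closer to $x^*$. There are $S=O(\log n/\log\log n)$ distance scales that matter. If each client splits its budget evenly among the $K$ types, every scale may cost $Kf^*$, and we get a product.

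Suppose, however, that the algorithm has already made progress towards $x^*$ on some day $t^*\in I(x^*)$. We can then restrict attention to leases whose intervals contain $t^*$. These intervals form a single chain, and a doubling strategy along the chain reaches the next scale at cost $O(f^*)$.

A client does not know $x^*$, so it does not know at which scale this progress has stopped. It therefore spreads its budget over the scales in a dyadic pattern. The pattern has constant total weight, and it lets the algorithm cross all $S$ scales at total cost $O(Sf^*)$.

### 3.1 Depths and Covering

For now, assume that we know an integer $L\ge4$ with $n\le N:=2^L$. Fix an integer $\lambda\ge2$, and let $r_q=\lambda^{-q}$ for $q\in\mathbb Z$. The *depth* $\operatorname{dep}(a)$ of a number $a>0$ is the smallest integer $q$ with $9r_q<a$. Thus
$$9r_{\operatorname{dep}(a)}<a\le9\lambda\, r_{\operatorname{dep}(a)}.\tag{3.1}$$
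The function $\operatorname{dep}$ is nonincreasing, and $\operatorname{dep}(a/\lambda)=\operatorname{dep}(a)+1$.

**Definition 3.1.1.** *A lease $x$ is $q$-covered if the algorithm owns a lease $g$ with $I(g)\supseteq I(x)$ and $d(g,x)\le8r_q$.*

A $q$-covered lease stays $q$-covered, and it is also $q'$-covered for every $q'\le q$.

For an active lease $x$ and a budget $B\ge f(x)$, the operation $\mathrm{Buy}(x,q,B)$ considers all active leases within distance $4r_q$ of $x$ whose price is at most $B$. It buys one with the longest interval.

**Lemma 3.1.2.** *After $\mathrm{Buy}(x,q,B)$, every active lease $y$ with $d(x,y)\le4r_q$ and $f(y)\le B$ is $q$-covered.*

*Proof.* Let $g$ be the lease bought. The intervals of $g$ and $y$ both contain the current day, and that of $g$ is at least as long. Hence $I(g)\supseteq I(y)$. Moreover, $d(g,y)\le8r_q$ by the triangle inequality. □

### 3.2 Description of the Algorithm

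Each client $j$ receives a value $\alpha_j$ and, if $\alpha_j>0$, a depth $D_j=\operatorname{dep}(\alpha_j)$. It then contributes to future purchases through deposits and anchored bids. Each deposit or bid can be spent only once.

**Deposits.** Let $\kappa=\min\{K,L+2\}$. We divide the leases into groups as follows.

- If $K\le L+2$, the groups are the lease types. Client $j$ deposits $\alpha_j/\kappa$ in every group.
- Otherwise, group $h\in\mathbb Z$ consists of the leases with price in $[2^h,2^{h+1})$. Client $j$ deposits $\alpha_j/\kappa$ in each of the groups $\lfloor\log\alpha_j\rfloor-1,\dots,\lfloor\log\alpha_j\rfloor+L$.

In both cases, $j$ deposits $\alpha_j$ in total, and it has a deposit in the group of every lease with price in $[\alpha_j/2,N\alpha_j]$. A deposit of $j$ *supports* a lease $x$ of its group if $t_j\in I(x)$ and $d(p_j,x)\le r_{D_j}$.

**Anchored bids.** Let $S$ be the smallest power of two with $\lambda^S\ge4N$. For an integer $q$, let $w(q)=\gcd(q,S)$. The *list* of client $j$ consists of the following triples $(u,v,\sigma)$:

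- the *near* triple $\big(v-w(v),\,v,\,1/\sqrt{w(v)}\big)$, for every integer $v$ with $v\le D_j<v+w(v)$;
- the *far* triple $\big(u,\,u+w(u),\,\sqrt{w(u)}/S\big)$, for every integer $u>D_j-S$ with $u+w(u)\le D_j$.

In every triple, $u<v\le D_j$. The maps $q\mapsto q\pm w(q)$ are the index steps of Fenwick's binary indexed tree [4].

For each triple $(u,v,\sigma)$, the client looks at the owned active leases within distance $9r_u$ of $p_j$. If there are none, it skips the triple. Otherwise, let $s$ be the earliest day on which one of them was bought. The client places a bid with *amount* $\sigma\alpha_j$, *target* $v$ and *window* $[s,t_j]$. This bid *supports* a lease $x$ if $[s,t_j]\subseteq I(x)$ and $d(p_j,x)\le r_v$.

> **Algorithm 1: ANCHORED-LEASING**
>
> When client $j$ arrives:
>
> 1. Let $a_j$ be the distance from $p_j$ to the nearest owned active lease ($\infty$ if there is none). Let $b_j$ be the minimum of $f(x)+d(p_j,x)$ over all active leases $x$. If $b_j<a_j$, buy a minimizer. Connect $j$ to the nearest owned active lease, and set $\alpha_j=\min\{a_j,b_j\}$. If $\alpha_j=0$, skip Steps 2 and 3.
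>
> 2. Make the deposits of $j$. While some active lease $x$ is supported by unspent deposits of total amount at least $f(x)$:
>    - spend all these deposits, and let $q_0$ be the smallest depth of a client who made one of them;
>    - buy $x$, and perform $\mathrm{Buy}(x,q,2f(x))$ for $q=q_0,\,q_0+1,\,q_0+2$.
>
> 3. Place the bids of $j$. While there are an integer $v$ and an active lease $x$ such that $x$ is not $v$-covered and the unspent bids with target $v$ that support $x$ have total amount $\beta\ge f(x)$:
>    - spend all these bids, and perform $\mathrm{Buy}(x,v,2\beta)$.

We call an iteration of either loop a *round*. Every round spends at least one deposit or bid, so both loops terminate.

## 4 Analysis

We first charge the cost of the algorithm to the values $\alpha_j$. We then bound these values separately for each lease of an offline solution.

### 4.1 The Cost of the Algorithm

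We will use the inequality $\sum_{h\ge0}2^{-h/2}<3.5$. Among $S$ consecutive integers, exactly $S/b$ are multiples of a given power of two $b\le S$. Hence, for any set $Q$ of $S$ consecutive integers,
$$\sum_{q\in Q}\sqrt{w(q)}\le\sum_{b=1,2,4,\dots,S}\frac Sb\sqrt b\le3.5\,S.\tag{4.1}$$

**Lemma 4.1.1.** *The total cost of the algorithm is at most $22\sum_j\alpha_j$.*

*Proof.* Step 1 costs at most $\alpha_j$, including the connection. A round of Step 2 costs at most $7f(x)$ and spends at least $f(x)$. So Step 2 costs at most $7\sum_j\alpha_j$ in total.

For each power of two $b$, a list has at most one near triple with $w(v)=b$, since $v$ is then a multiple of $b$ in $(D_j-b,D_j]$. The shares $\sigma$ of the near triples therefore sum to at most $3.5$. By (4.1), so do the shares of the far triples. Thus client $j$ bids at most $7\alpha_j$. A round of Step 3 costs at most twice what it spends, so Step 3 costs at most $14\sum_j\alpha_j$. □

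### 4.2 Inner Clients and the Frontier

Fix a lease $x^*$ with interval $I^*$ and price $f^*$. Fix also a set $C$ of clients that arrive during $I^*$. We divide $C$ into three classes.

- Client $j$ is *outer* if $\alpha_j=0$ or $d(p_j,x^*)>r_{D_j}$. By (3.1), it satisfies $\alpha_j\le9\lambda\,d(p_j,x^*)$.
- Client $j$ is *small* if it is not outer and $\alpha_j<f^*/N$. The values of the small clients sum to at most $f^*$.
- The remaining clients are *inner*.

Only the inner clients need further work, so assume that there is at least one.

The *frontier* $\varphi_j$ is the largest $q$ such that $x^*$ is $q$-covered just before $j$ arrives. We allow the values $\pm\infty$. Let $\varphi^\circ$ be the same quantity just before $I^*$ begins. Then $\varphi^\circ\le\varphi_j$ for all $j\in C$. Finally, let $m=\operatorname{dep}(4f^*)$.

**Lemma 4.2.1.** *Every inner client $j$ satisfies $\alpha_j\le2f^*$, $\;m\le D_j\le m+S$ and $\varphi_j<D_j$.*

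*Proof.* The lease $x^*$ is active on day $t_j$, so
$$\alpha_j\le b_j\le f^*+r_{D_j}\le f^*+\alpha_j/9.$$
Thus $\alpha_j\le2f^*$, and $D_j\ge m$. Since $\alpha_j\ge f^*/N\ge4f^*/\lambda^S$, we also have $D_j\le m+S$.

If $x^*$ were $D_j$-covered when $j$ arrived, we would have $a_j\le9r_{D_j}$. This contradicts (3.1), since $\alpha_j\le a_j$. □

In particular, $\varphi^\circ<\infty$, and we may define the integer
$$e=\max\{\varphi^\circ,m\}+2.$$
We will show that the deposits move the frontier to $e$, and that the anchored bids move it from there on.

### 4.3 The Deposits

**Lemma 4.3.1.** *The values of the inner clients with $\varphi_j<e$ sum to at most $3(\kappa+2)f^*$.*

*Proof.* By Lemma 4.2.1, every inner client has $D_j\ge e-2$. We partition the clients in question according to $q=\min\{D_j,e\}$, which takes at most three values. Fix one value $q$, and let $J$ be the corresponding part. Every $j\in J$ satisfies $\varphi_j<q\le D_j$. It suffices to show that $\sum_{j\in J}\alpha_j\le(\kappa+2)f^*$.

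Every $j\in J$ has $f^*\in[\alpha_j/2,N\alpha_j]$. It therefore makes a deposit in the group of $x^*$, and this deposit supports $x^*$. Let $j'$ be the last client of $J$. We claim that none of these deposits is spent before $j'$ arrives.

Suppose that the deposit of $j\in J$ is spent before then, in a round for a lease $x$. This round takes place during $I^*$, so both $x$ and $x^*$ are active. Both are supported by the deposit, so
$$d(x,x^*)\le2r_{D_j}\le2r_q.$$
We show that the round makes $x^*$ $q$-covered, which contradicts $\varphi_{j'}<q$.

If $I(x)\supseteq I^*$, the purchase of $x$ does so. Otherwise, $I(x)\subsetneq I^*$, and the two leases have different types. As they belong to the same group, the groups must be the price classes. Hence $f^*<2f(x)$.

Let $j_0$ be a client of depth $q_0$ whose deposit is spent in the round, and note that $q_0\le D_j$. We bound $q_0$ from below in two ways.

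- Client $j_0$ made a deposit in group $h=\lfloor\log f^*\rfloor$, so $\alpha_{j_0}<2^{h+2}\le4f^*$. This gives $q_0\ge m$.
- Client $j_0$ arrived during $I(x)\subseteq I^*$, and $d(p_{j_0},x^*)\le r_{q_0}+2r_{D_j}\le3r_{q_0}$. If we had $\varphi^\circ\ge q_0+1$, then $\alpha_{j_0}\le3r_{q_0}+8r_{q_0+1}\le7r_{q_0}$, contrary to (3.1). This gives $q_0\ge\varphi^\circ$.

Consequently, $q_0+2\ge e\ge q$. Let $q'=\min\{q_0+2,D_j\}$. Then $q'\ge q$, and the round performs $\mathrm{Buy}(x,q',2f(x))$. We have $d(x,x^*)\le2r_{D_j}\le4r_{q'}$ and $f^*<2f(x)$. By Lemma 3.1.2, $x^*$ becomes $q'$-covered, and hence $q$-covered. This proves the claim.

If $|J|\ge2$, consider the end of Step 2 for the second to last client of $J$. The lease $x^*$ is active and the loop has stopped, so the unspent deposits that support $x^*$ total less than $f^*$. By the claim, the clients of $J\setminus\{j'\}$ have total value less than $\kappa f^*$. Finally, $\alpha_{j'}\le2f^*$. □

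### 4.4 The Anchored Bids

The next lemma is the reason why the two difficulties do not multiply. Its bound does not involve the number of lease types.

**Lemma 4.4.1.** *Let $(u,v,\sigma)$ be a triple with $u\ge e$. Let $J$ be a set of inner clients, each of which has this triple in its list and satisfies $u\le\varphi_j<v$. Then*
$$\sum_{j\in J}\alpha_j\le\left(\frac2\sigma+2\right)f^*.$$

*Proof.* Since inner clients have value at most $2f^*$, we may assume that $|J|\ge2$. Let $g^*$ be the lease whose purchase first made $x^*$ $u$-covered, and let $t^*$ be the day of this purchase. It precedes the arrival of every client of $J$. Since $u>\varphi^\circ$, we have $t^*\in I^*$.

We first show that each $j\in J$ places a bid for the triple, that this bid supports $x^*$, and that its window contains $t^*$. We have
$$d(p_j,x^*)\le r_{D_j}\le r_v\le r_u.$$
So $g^*$ is an owned active lease within distance $9r_u$ of $p_j$. The bid is therefore placed, and its window $[s,t_j]$ satisfies $s\le t^*\le t_j$.

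Suppose that $s$ precedes $I^*$. Then some lease $g$ within distance $9r_u$ of $p_j$ was bought before $I^*$ began and is still active on day $t_j$. As intervals are nested, $I(g)\supseteq I^*$. Moreover, $d(g,x^*)\le10r_u\le8r_{u-1}$. This gives $\varphi^\circ\ge u-1\ge e-1$, contrary to the definition of $e$. Hence $[s,t_j]\subseteq I^*$, and the bid supports $x^*$.

Let $j'$ be the last client of $J$, and let $\mathcal B$ be the set of these bids for the clients of $J\setminus\{j'\}$. Consider the moment at which the second to last client of $J$ has been processed. Up to this moment $x^*$ is not $v$-covered, because $\varphi_{j'}<v$. The loop of Step 3 has stopped, so the unspent bids of $\mathcal B$ total less than $f^*$.

It remains to bound the spent bids. List in chronological order the rounds, up to this moment, that spent a bid of $\mathcal B$. Suppose that the $a$-th one takes place on day $\tau_a$, is a round for the lease $x_a$, and spends $\beta_a$ in total. Then
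$$t^*\le\tau_1\le\tau_2\le\cdots,$$
and all these days lie in $I^*$. Each $x_a$ is supported by a bid of $\mathcal B$. Therefore $d(x_a,x^*)\le2r_v$ and $t^*\in I(x_a)$.

We now apply Lemma 3.1.2 twice to the operation $\mathrm{Buy}(x_a,v,2\beta_a)$.

- The lease $x^*$ is active on day $\tau_a$ and lies within distance $4r_v$ of $x_a$. It is not $v$-covered after the operation, so $f^*>2\beta_a$.
- If there is a next round in the list, then $I(x_{a+1})$ contains both $t^*$ and $\tau_{a+1}$. Hence $x_{a+1}$ is already active on day $\tau_a$. It lies within distance $4r_v$ of $x_a$, and it is not $v$-covered when its own round begins. So $\beta_{a+1}\ge f(x_{a+1})>2\beta_a$.

The amounts $\beta_a$ thus more than double each time, and they stay below $f^*/2$. Their sum is less than $f^*$.

Altogether, the bids of $\mathcal B$ total less than $2f^*$. The clients of $J\setminus\{j'\}$ therefore have total value less than $2f^*/\sigma$, and $\alpha_{j'}\le2f^*$. □

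We next show that every remaining inner client has a suitable triple in its list. Define $e_0=e$ and $e_{a+1}=e_a+w(e_a)$.

**Lemma 4.4.2.** *Let $\varphi$ and $D$ be integers with $e\le\varphi<D<e+S$. At least one of the following holds:*

1. *there is an integer $v$ with $e\le v-w(v)\le\varphi<v\le D<v+w(v)$;*
2. *there is an index $a\ge0$ with $e_a\le\varphi<e_{a+1}\le D$ and $2^a\le w(e_a)<S$.*

*Proof.* Choose an integer $v\in(\varphi,D]$ that maximizes $w(v)$. Neither of the numbers $v\pm w(v)$ lies in $(\varphi,D]$. If $w(v)<S$, this is because both are multiples of $2w(v)$. If $w(v)=S$, it is because $D-\varphi<S$. Hence $v-w(v)\le\varphi$ and $D<v+w(v)$. If $v-w(v)\ge e$, the first alternative holds.

Otherwise, $v-w(v)<e<v$. Every $e_b<v$ then lies strictly between two consecutive multiples of $w(v)$, so $w(e_b)<w(v)\le S$. It follows that $w(e_b)$ divides $v$, and so $e_{b+1}\le v$. It also follows that $w(e_{b+1})\ge2w(e_b)$.

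Take the index $a$ with $e_a\le\varphi<e_{a+1}$. All of $e_0,\dots,e_a$ are smaller than $v$. Thus $e_{a+1}\le v\le D$ and $2^a\le w(e_a)<S$. □

**Lemma 4.4.3.** *The values of the inner clients with $\varphi_j\ge e$ sum to at most $18Sf^*$.*

*Proof.* By Lemma 4.2.1, such a client satisfies $e\le\varphi_j<D_j\le m+S<e+S$. We apply Lemma 4.4.2 with $\varphi=\varphi_j$ and $D=D_j$.

In the first case, we assign $j$ to the near triple with target $v$, which belongs to its list. Here $e<v<e+S$. We apply Lemma 4.4.1 to each such triple. By (4.1), the clients assigned to near triples have total value at most
$$\sum_{e<v<e+S}\big(2\sqrt{w(v)}+2\big)f^*\le9Sf^*.$$

In the second case, we assign $j$ to the far triple $\big(e_a,e_{a+1},\sqrt{w(e_a)}/S\big)$. It belongs to the list of $j$, since $e_a\ge e>D_j-S$ and $e_{a+1}\le D_j$. Its share is at least $2^{a/2}/S$, and $a<\log S$. By Lemma 4.4.1, these clients have total value at most
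$$\sum_{0\le a<\log S}\big(2S\cdot2^{-a/2}+2\big)f^*\le9Sf^*.$$
Adding the two bounds completes the proof. □

### 4.5 The Competitive Ratio

**Theorem 4.5.1.** *Consider an instance of the interval model with at most $2^L$ clients, and any feasible solution with leasing cost $F^*$ and connection cost $A^*$. The cost of* ANCHORED-LEASING *is at most*
$$22\,\big(9\lambda A^*+(3\kappa+18S+7)F^*\big).$$

*Proof.* For each lease $x^*$ of the solution, let $C$ be the set of clients that it serves. We add the bounds for the outer and small clients to those of Lemmas 4.3.1 and 4.4.3, and obtain
$$\sum_{j\in C}\alpha_j\le9\lambda\sum_{j\in C}d(p_j,x^*)+(3\kappa+18S+7)f(x^*).$$
We sum over the leases of the solution and apply Lemma 4.1.1. □

Now choose $\lambda=\lceil\sqrt L\,\rceil$. Then $S\le2(L+2)/\log\lambda=O(L/\log L)$, and also $\lambda=O(L/\log L)$. The algorithm is therefore $O(R(L))$-competitive, where
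$$R(L)=\min\{K,L\}+\frac L{\log L}.$$

**Estimating the number of clients.** It remains to remove the assumption that $L$ is known. Restarting whenever $L$ doubles could make us pay the term $K$ too often. We restart instead whenever the guarantee $R(L)$ doubles.

**Theorem 4.5.2.** *There is a deterministic polynomial-time algorithm for online Facility Leasing that does not know $n$ and is $O(\min\{K,\log n\}+\log n/\log\log n)$-competitive on instances with at most $n$ clients, for all $n\ge16$.*

*Proof.* The function $R$ is increasing and unbounded on $[4,\infty)$, and $R(4)\le6$. For $h=3,4,\dots$, let $L_h$ be the largest integer $L\ge4$ with $R(L)\le2^h$.

Phase $h$ serves the next $2^{L_h}$ clients with a fresh copy of ANCHORED-LEASING for the parameter $L_h$. This copy ignores the purchases of earlier phases. An optimal solution for the whole input is feasible for the clients of any one phase, so phase $h$ costs $O(2^h)\cdot\mathrm{OPT}$.

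If $H$ is the last phase, the total cost is $O(2^H)\cdot\mathrm{OPT}$. If $H>3$, then $n>2^{L_{H-1}}$. Hence $\lceil\log n\rceil>L_{H-1}$, which gives $R(\lceil\log n\rceil)>2^{H-1}$. This proves the ratio in the interval model, and Lemma 2.2.1 transfers it to the original problem.

Each client creates $O(\kappa+S)=O(2^H)=O(\log n)$ deposits and bids, and every round spends at least one of them. A round can be found and performed by inspecting the active leases, of which there are $K$ per site. The running time is thus polynomial. □

## 5 A Lower Bound

Both terms of Theorem 4.5.2 are necessary, and the constructions that show this are known. The bound for Parking Permit is due to Meyerson [11]. We use the instance and the counting argument of Koutris [9, Theorem 5.2.2], because they keep the number of clients small. We include the argument to make the dependence on $n$ explicit.

**Theorem 5.1.** *For all $K\ge1$ and $n\ge16$, every deterministic algorithm has competitive ratio $\Omega(\min\{K,\log n\}+\log n/\log\log n)$ on instances with $K$ lease types and at most $n$ clients. This holds even if the prices do not depend on the site.*

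*Proof.* It suffices to prove the two terms separately.

Fotakis [6] showed that online Facility Location with uniform opening costs and $n$ clients has competitive ratio $\Omega(\log n/\log\log n)$. We present his instance one client per day. We give every lease type a duration of at least $n$, and we let the cheapest price equal the opening cost. No lease expires during the input, so his bound applies.

For the other term, take a single point. Let type $k=0,\dots,K-1$ have duration $3^k$ and price $2^k$, and put $h=\min\{K-1,\lfloor\log_3n\rfloor\}$. On each of the first $3^h$ days, a client arrives exactly when no earlier lease of the algorithm is still valid. Thus the algorithm holds a lease on every one of these days. If it buys $n_k$ leases of type $k$, its cost is $\mathrm{ALG}=\sum_kn_k2^k$.

Fix $a\in\{0,\dots,h\}$, and cut the days into blocks of length $3^a$. Consider a block that contains a client. If it meets a lease of type at least $a$, it contains the first or the last day of that lease. Otherwise, it is entirely covered by leases of smaller types. The offline solution may buy one lease of type $a$ for each block that contains a client, so
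$$\mathrm{OPT}\le2^a\Big(2\sum_{k\ge a}n_k+\sum_{k<a}3^{k-a}n_k\Big).$$
Summing over $a$, we get
$$(h+1)\,\mathrm{OPT}\le\sum_k(4+2)\,n_k2^k=6\,\mathrm{ALG}.$$
The ratio is therefore at least $(h+1)/6=\Omega(\min\{K,\log n\})$. □

Theorems 4.5.2 and 5.1 together prove Theorem 1.1.
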